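# Quantile segmentation without crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale quantile segmentation estimates a piecewise constant quantile curve at the parametric rate and, with probability $1-\alpha$, without overestimating its number of segments. We ask whether this can be done at all quantile levels with curves that do not cross. It cannot, and the price is exactly a factor of two. We construct non-crossing curves that attain the parametric rate and have at most twice the true number of change-points at every level. Any estimator that saves even one of these change-points has error of order at least $n^{-1/3}$. If no overestimation is allowed and $\alpha=1/n$, the minimax rate is $(\log n/n)^{1/4}$. We also find this rate for every equispaced grid of levels: non-crossing is free precisely up to order $(n/\log n)^{1/6}$ levels. The observations need only be independent with continuous distributions.

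## 1 Introduction

The center and the tails of a series of observations may change at different times. Multiscale quantile segmentation (MQS), due to Jula Vanegas, Behr and Munk (2022), therefore treats each quantile level separately. It returns a step function with the fewest segments among those that pass a multiscale sign test. Its basic guarantee is that, with probability $1-\alpha$, the number of segments is not overestimated.

Curves for several levels describe a distribution only if they do not cross. For their multiscale segment boxplot, Jula Vanegas et al. align nearby change-points of the three quartile curves, and they report no crossings in simulations. They also point out that the true curves do not cross. The true curves, however, need not be among the solutions with the fewest segments. This raises the question studied here: *is the guarantee against overestimation compatible with non-crossing?*

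We identify a curve with a vector $g\in\mathbb R^n$ and write $S(g)=1+\#\{i:g(i)\ne g(i+1)\}$ for its number of segments. Intervals are sets of consecutive indices.

**Model 1.** The observations $Z_1,\dots,Z_n$ are independent with arbitrary continuous distribution functions $F_1,\dots,F_n$. For $\beta\in(0,1)$ let
$$\vartheta_\beta(i)=\inf\{y:F_i(y)=\beta\},\qquad S_\beta=S(\vartheta_\beta).$$

This is the quantile segment regression model of MQS, imposed at every level. We measure the error of a curve $g$ by
$$d_\beta(g)=\frac1n\sum_{i=1}^n|F_i(g(i))-\beta|,$$
the average of the quantile jump function of Jula Vanegas et al. If the densities are bounded below near the quantiles, it controls the truncated mean absolute error. An estimator $(\hat\vartheta_\beta)$ is *non-crossing* if $\hat\vartheta_\beta\le\hat\vartheta_{\beta'}$ whenever $\beta<\beta'$.

**Example 1.1.** Take two nearby levels $\beta_1<\beta_2$ and three blocks of observations. The outer blocks are long, and their quantiles at these levels are $2,4$ on the left and $5,7$ on the right. The middle block is short. Its distribution lives on $[3,6]$, has little mass in $[4,5]$, and has mass about $\beta_1$ below $4$.

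The data are then compatible with $\vartheta_{\beta_1}=(2,5,5)$ and also with $\vartheta_{\beta_2}=(4,4,7)$, although these cannot both be true. An estimator that does not overestimate must use two segments at both levels. To avoid a crossing, it must misfit a long block or use a value near $2$ or $7$ on the middle block. One additional segment, as in $(4,5,7)$, removes the conflict.

### 1.1 Main results: Theory

A single curve may be in conflict with curves at many other levels. Nevertheless, one additional segment per change-point resolves all conflicts at once.

**Theorem 1.1 (Doubling suffices).** For every $n$ and $\alpha\in(0,1)$ there is a non-crossing estimator such that, in Model 1, with probability at least $1-\alpha$,
$$S(\hat\vartheta_\beta)\le 2S_\beta-1\quad\text{and}\quad d_\beta(\hat\vartheta_\beta)\le C\sqrt{\frac{S_\beta\log(eS_\beta/\alpha)}{n}}\qquad\text{for all }\beta\in(0,1).$$
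Here $C$ is a universal constant.

Both bounds at level $\beta$ depend only on $S_\beta$, however complicated the other quantile curves are. In particular, a level without a change is fitted by a constant.

To state the converse, let $\mathcal B\subseteq(0,1)$ be a set of levels and let $s\ge0$ be the number of spurious segments we tolerate. Define $r_n(\mathcal B,S,s)$ as the infimum of all $r$ for which some non-crossing, possibly randomized, estimator satisfies
$$\mathbb P\Big(S(\hat\vartheta_\beta)\le S_\beta+s\ \text{ and }\ d_\beta(\hat\vartheta_\beta)\le r\ \text{ for all }\beta\in\mathcal B\text{ with }S_\beta\le S\Big)\ge1-\alpha\tag{1}$$
throughout Model 1. Put
$$\lambda=\frac{\log(1/\alpha)}{n},\qquad \mathcal B_K=\Big\{\frac1K,\dots,\frac{K-1}K\Big\},\qquad \mathcal B_\infty=(0,1).$$
The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $S$. Without the non-crossing requirement, MQS achieves (1) with $s=0$ and $r\asymp\lambda^{1/2}$ (Section 2.1).

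**Theorem 1.2 (Doubling is necessary).** Let $S\ge2$, $n\ge n_0(S)$ and $e^{-n}\le\alpha\le1/4$. Then
$$r_n(\mathcal B_\infty,S,s)\asymp\lambda^{1/2}\quad\text{if }s\ge S-1,\qquad\qquad r_n(\mathcal B_\infty,S,s)\gtrsim\lambda^{1/3}\quad\text{if }s\le S-2.$$

Thus the bound $2S_\beta-1$ cannot be lowered for any value of $S_\beta$. If the original guarantee is kept, conflicts can also propagate from level to level, which slows the rate further.

**Theorem 1.3 (No overestimation).** Let $S\ge2$, $n\ge n_0(S)$, $e^{-n}\le\alpha\le1/n$ and $2\le K\le\infty$. Then
$$r_n(\mathcal B_K,S,0)\asymp\lambda^{1/2}+\min\{K^3\lambda,\ \lambda^{1/4}\}.$$

The rate is parametric for $K\lesssim\lambda^{-1/6}$. It then grows like $K^3$ and saturates at $K\asymp\lambda^{-1/4}$. The case $K=4$ gives a segment boxplot that never crosses, keeps the overestimation guarantee and has the optimal rate. All lower bounds remain valid if (1) is required only for each level separately.

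### 1.2 Related work

One-sided inference on the complexity of a function goes back to Donoho (1988), and Frick, Munk and Sieling (2014) developed it for change-points. Multiscale sign constraints are also used by Dümbgen and Kovac (2009), Fryzlewicz (2024) and Liu and Li (2024). The last paper combines several levels to detect changes in distribution, and Hore and Ramdas (2026) give distribution-free lower confidence bounds for the number of such changes. That number can be much larger than $S_\beta$.

Crossing is commonly prevented by structural assumptions (He, 1997), by constraints (Bondell, Reich and Wang, 2010), or by sorting the fitted values (Chernozhukov, Fernández-Val and Galichon, 2010). Sorting does not preserve parsimony. The $m$ curves in (5) below have $S$ segments each before sorting and $(S-1)m+1$ afterwards. Ghoshal and Chatterjee (2026) show that quantile regression with a common submodular penalty, such as total variation, never crosses. The number of segments is not submodular, and Theorem 1.2 shows that the resulting obstruction affects every estimator.

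The closest combinatorial work is by Speckmann and Verbeek (2010). They obtain a factor-two approximation for routing non-crossing rectilinear paths with few links among obstacles. Lemma 2.3 below is a counterpart for ordered corridors, and the geometric idea of uncrossing at the cost of doubling is theirs. We give a separate proof. It does not apply directly to multiscale constraints, which are not pointwise; Lemma 2.2 supplies the reduction. We know of no earlier minimax results for non-crossing estimation with control of the number of segments.

## 2 Theory

This section describes the estimators and the tool behind the lower bounds. All proofs are in Appendix A.

### 2.1 Multiscale procedure

We use a version of the MQS test that is based on counts and is valid for all levels simultaneously. For an interval $I$ and a value $y$, let
$$D(I,y,\beta)=\sum_{i\in I}\big(\mathbf 1\{Z_i\le y\}-\beta\big),\qquad w(\ell)=60\sqrt{\ell\log\frac{en}{\alpha\ell}}.$$
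The function $w$ is increasing on $(0,n]$, and its constant is not optimized. The pair $(I,y)$ *passes* at level $\beta$ if
$$-w(|I'|)\le D(I',y,\beta)\le w(|I'|)\qquad\text{for all intervals }I'\subseteq I.\tag{2}$$
The upper inequality persists when $y$ decreases or $\beta$ increases. The lower one persists when $y$ increases or $\beta$ decreases.

A curve passes if all its segments do. Any curve with $n$ segments passes. Let $g_\beta$ be a passing curve with the fewest segments, and put $\hat S_\beta=S(g_\beta)$.

**Lemma 2.1.** There is an event $\Omega$ of probability at least $1-\alpha$ on which the following hold for all $\beta,\beta'\in(0,1)$.

(a) $\hat S_\beta\le S_\beta$.

(b) Suppose that $\{1,\dots,n\}$ is split into $M_0$ intervals on which a curve $h$ is constant, and that $|D(I,h|_I,\beta')|\le2w(|I|)$ for all their subintervals $I$. Then, with $M=M_0+S_\beta$,
$$d_\beta(h)\le|\beta-\beta'|+180\sqrt{M\log(eM/\alpha)/n}.$$

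Condition (2) depends on $\beta$ only through the integers $\lceil\ell\beta-w(\ell)\rceil$ and $\lfloor\ell\beta+w(\ell)\rfloor$, $\ell\le n$. These split $(0,1)$ into $O(n^2)$ intervals, which we call *classes* and number $1,\dots,m$ in increasing order. We use one curve $g_k$ for all levels in class $k$.

### 2.2 Uncrossing with additional segments

The first step replaces the multiscale constraints by pointwise corridors that are ordered across levels.

**Lemma 2.2 (Corridors).** For all data there are curves $L_1\le\dots\le L_m$ and $U_1\le\dots\le U_m$ with the following properties.

(a) For each $k$ there is a curve $\tilde g_k$ with $L_k\le\tilde g_k\le U_k$ and $S(\tilde g_k)\le S(g_k)$.

(b) If $g_k$ is constant on an interval $I$, and $v\in\mathbb R$ satisfies $L_k\le v\le U_k$ on $I$, then $|D(I,v,\beta)|\le2w(|I|)$ for all $\beta$ in class $k$.

**Lemma 2.3 (Uncrossing).** Let $L_1\le\dots\le L_m$, $U_1\le\dots\le U_m$ and $L_k\le\tilde g_k\le U_k$ be arbitrary curves. Then there are curves $h_1\le\dots\le h_m$ with
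$$L_k\le h_k\le U_k\qquad\text{and}\qquad S(h_k)\le2S(\tilde g_k)-1\qquad\text{for all }k.$$

The estimator of Theorem 1.1 is $\hat\vartheta_\beta=h_k$ for $\beta$ in class $k$.

### 2.3 Uncrossing without additional segments

When no segments may be added, we thin out the levels and then discard the indices at which crossings remain. Fix $S$ and $\rho\ge0$, with $\rho>0$ if $\mathcal B$ is infinite.

1. Among the unassigned levels of $\mathcal B$ with $\hat S_\beta\le S$, choose one with the smallest $\hat S_\beta$ as a *representative*. Assign to it all unassigned levels at distance at most $\rho$. Repeat as long as possible.
2. Assign each remaining level to the nearest representative below it, or to the smallest representative if there is none below. Write $\gamma(\beta)$ for the representative of $\beta$, and $\gamma_1<\dots<\gamma_N$ for all representatives.
3. Let $E$ be the set of indices $i$ with $g_{\gamma_j}(i)>g_{\gamma_{j+1}}(i)$ for some $j$. Let $\pi(i)$ be the largest index outside $E$ that is at most $i$, or the smallest index outside $E$ if there is no such index. Return $\hat\vartheta_\beta=g_{\gamma(\beta)}\circ\pi$.

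If there is no representative, or if $E=\{1,\dots,n\}$, return zero at every level.

**Lemma 2.4.** Let $n\ge3$ and $\alpha\le1/n$. This estimator is non-crossing and has $S(\hat\vartheta_\beta)\le\hat S_\beta$ for all $\beta\in\mathcal B$. If the representatives are at least $\eta$ apart, then on $\Omega$,
$$d_\beta(\hat\vartheta_\beta)\lesssim\rho+\lambda^{1/2}+(N-1)\lambda/\eta^2\qquad\text{for all }\beta\in\mathcal B\text{ with }S_\beta\le S.$$

### 2.4 Lower bounds

Both lower bounds extend Example 1.1. We start from curves that cross and construct one distribution under which each of them, taken alone, is plausible.

Let $\beta_1<\dots<\beta_m$ be levels in $\mathcal B\cap[1/4,3/4]$ with constant spacing $\eta$ and $m\eta\le1/8$. Let $f_1,\dots,f_m$ be integer-valued curves with at most $S$ segments whose values at each index are distinct. Write $R_k(i)$ for the rank of $f_k(i)$ among $f_1(i),\dots,f_m(i)$. Let $F_i$ be the distribution function that linearly interpolates
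$$F_i\big(\min_k f_k(i)-1\big)=0,\qquad F_i(f_k(i))=\beta_{R_k(i)},\qquad F_i\big(\max_k f_k(i)+1\big)=1,$$
and let $P_0$ be the product of these distributions. For a given estimator put
$$h_k=\hat\vartheta_{\beta_k},\qquad\varepsilon_k(i)=|F_i(h_k(i))-F_i(f_k(i))|.$$

**Lemma 2.5.** Suppose that the estimator satisfies (1) and that
$$24\,\eta^2\sum_{i=1}^n(R_k(i)-k)^2\le n\lambda\qquad\text{for every }k.\tag{3}$$
Then each of the events
$$A_k=\Big\{S(h_k)\le S(f_k)+s,\quad\sum_i\varepsilon_k(i)\le2nr\Big\}$$
has $P_0$-probability at least $1-\alpha^{3/8}$.

For Theorem 1.2 we take boundedly many curves, any two of which cross. For Theorem 1.3 we take a long chain in which only neighbors cross.

## 3 Implementation

The estimator of Theorem 1.1 is computable in polynomial time. Passing is inherited by subintervals, so each $g_k$ is found by extending segments greedily from the left. The corridors require one pass through all segments in order of length.

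The proof of Lemma 2.3 uses a minimal family of curves. It only needs that none of the explicit modifications in that proof is possible, and there are polynomially many of these to check. Each modification lowers some entries within a fixed set of at most $mn$ values. Hence at most $m^2n^2$ modifications occur before the next curve is added. We have not optimized the running time.

## 4 Discussion

The guarantee against overestimation, non-crossing and the parametric rate cannot all hold for the whole quantile process. Allowing twice as many change-points is exactly what restores the other two properties. The original $\hat S_\beta$ can still be reported as a simultaneous lower confidence bound for $S_\beta$.

**Remaining cases.** For $\alpha\le1/n$, the cube-root bound of Theorem 1.2 is exact on the $3S$ levels used in its proof, by Lemma 2.4 with $\rho=\lambda^{1/3}$. Over all levels, we have not determined the exact rate when $1\le s\le S-2$, or when $s=0$ and $\alpha$ is fixed. In these cases our results place the exponent between $1/4$ and $1/3$.

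**Regular densities.** The lower bounds use distributions with little mass near the relevant quantiles, which Model 1 permits. We do not claim them for submodels whose densities are bounded away from zero and infinity.

## Appendix A: Proofs

We first prove the lemmas of Section 2 and then the main results.

**Proof of Lemma 2.1.** Put
$$\Delta_I=\sup_y\Big|\sum_{i\in I}\big(\mathbf 1\{Z_i\le y\}-F_i(y)\big)\Big|,\qquad\Omega=\{\Delta_I\le w(|I|)\text{ for all intervals }I\}.$$
Let $|I|=\ell$. After symmetrization, and given the data, the sums indexed by $y$ are partial sums of a simple random walk. Doob's inequality therefore gives $\mathbb E\Delta_I\le4\sqrt\ell$. With $\phi=w/60$, the bounded differences inequality yields
$$\mathbb P\big(\Delta_I>5\phi(\ell)\big)\le\big(\alpha\ell/(en)\big)^2.$$
There are at most $n2^{-j}$ dyadic intervals of length $2^j$ in $\{1,\dots,n\}$, so these probabilities sum over all dyadic intervals to at most $2\alpha^2/e^2\le\alpha$. Every interval is a disjoint union of dyadic intervals, at most two of each length. Outside the exceptional event,
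$$\Delta_I\le10\sum_{j\ge0}\phi(\ell2^{-j})\le10\,\phi(\ell)\sum_{j\ge0}2^{-j/2}\sqrt{1+j\log2}\le w(\ell).$$
Hence $\mathbb P(\Omega)\ge1-\alpha$. Since $F_i(\vartheta_\beta(i))=\beta$, every true curve passes on $\Omega$. This proves (a).

For (b), refine the partition by the segments of $\vartheta_\beta$. This gives at most $M$ intervals $I_j$, of lengths $\ell_j$. On each, both $h$ and $\vartheta_\beta$ are constant, so $F_i(h(i))-\beta$ does not change sign. Therefore, on $\Omega$,
$$\sum_{i\in I_j}|F_i(h(i))-\beta|\le3w(\ell_j)+\ell_j|\beta-\beta'|.$$
Sum over $j$, and use the Cauchy–Schwarz inequality and $\sum_j\ell_j\log(n/\ell_j)\le n\log M$. ∎

**Proof of Lemma 2.2.** A *piece* is a segment of some $g_k$. It has a class $k$, an interval and a value. Process all pieces in order of nonincreasing length, retaining some of them as follows.

For the current piece, of class $k$, consider the previously retained pieces whose intervals contain its interval. Let $y^-$ be the largest value among those of class less than $k$. Let $y^+$ be the smallest value among those of class greater than $k$. Empty maxima and minima are $-\infty$ and $+\infty$.

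- If $y^-\le y^+$, move the value of the piece to the nearest point of $[y^-,y^+]$ and retain it.
- If $y^->y^+$, give the piece the value $y^+$ and do not retain it.

Let $\tilde g_k$ be $g_k$ with the new values. The construction has three properties.

*(P1) Every retained piece passes in its class.* If its value was raised to $y^-$, the lower inequalities in (2) persist. The upper ones are inherited, by induction, from the containing piece of smaller class. The case of a lowered value is symmetric.

*(P2) If two retained pieces have nested intervals, the one of smaller class has a value no larger than the other.* This was enforced when the later of the two was processed.

*(P3) Every piece of class $k$, with new value $y$, is contained in a retained piece $B^-$ of class at most $k$ and value at least $y$. It is also contained in a retained piece $B^+$ of class at least $k$ and value at most $y$.* For a retained piece, take the piece itself. Otherwise take the pieces that define $y^-$ and $y^+$.

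Let $U_k(i)$ be the largest value of a retained piece of class at most $k$ that contains $i$. Let $L_k(i)$ be the smallest value of a retained piece of class at least $k$ that contains $i$. Both are nondecreasing in $k$, and (P3) gives (a).

For (b), apply (P3) to the piece of class $k$ containing $I$. We prove $D(I,v,\beta)\le2w(|I|)$; the other inequality is symmetric. If $v\le y$, it follows from (P1) for $B^-$.

Suppose $v>y$. Since $v\le U_k$ on $I$, each $i\in I$ lies in a retained piece of class at most $k$ and value at least $v$. Such a piece has a larger value than $B^+$. By (P2) it is not contained in $B^+$, and hence not in $I$. It therefore contains an endpoint of $I$. Thus $I$ splits into at most two intervals, each contained in one such piece. By (P1), each contributes at most $w(|I|)$ to $D(I,v,\beta)$. ∎

**Proof of Lemma 2.3.** Let $V$ be the finite set of values of $\tilde g_1,\dots,\tilde g_m$. Call a family $h_1\le\dots\le h_k$ *admissible* if it takes values in $V$ and satisfies the conclusions for the indices $1,\dots,k$. We use induction on $k$, starting with $h_1=\tilde g_1$.

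Among the admissible families $h_1,\dots,h_{k-1}$, choose one that minimizes $\sum_{j,i}h_j(i)$, and put
$$h_k=\max(h_{k-1},\tilde g_k).$$
Then $L_k\le h_k\le U_k$, and it remains to count jumps.

Suppose that $\tilde g_k$ has $q$ downward jumps. They split the indices into $q+1$ stretches on which $\tilde g_k$ is nondecreasing. We claim:
$$h_k\text{ has no downward jump inside the first stretch and at most one inside each other stretch.}\tag{4}$$
Then $h_k$ has at most $2q$ downward jumps. Reversing the order of the indices gives the corresponding bound for upward jumps, which completes the induction.

To prove (4), let $z-1$ and $z$ lie in a stretch starting at $a$, and suppose
$$y:=h_k(z-1)>h_k(z)=:c.$$
On $[a,z]$ we have $L_j\le\tilde g_k\le c$ for all $j<k$. Lowering entries there to values at least $c$ thus respects the corridors. Moreover, $h_{k-1}(z-1)=y$, and $h_j(z)\le c$ for all $j<k$.

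Each modification below applies a nondecreasing map to the values on an interval ending at $z$. It creates no jump inside that interval and leaves the values at $z$ unchanged. A new jump can therefore arise only at the left end.

If $a=1$, replace each $h_j$, $j<k$, by $\min(h_j,c)$ on $[a,z]$. This gives a smaller admissible family, a contradiction. Now let $a>1$.

*Step 1: for each $j<k$, the curve $\max(h_j,c)$ is nonincreasing on $[a,z]$.* Otherwise $h_j(t+1)>v:=\max(h_j(t),c)$ for some $a\le t<z$. Replace $h_1,\dots,h_j$ by their minima with $v$ on $[t,z]$. The order is preserved and the values at $t$ do not change. This contradicts minimality.

*Step 2: there are no $j<k$ and $a<t\le z$ with $h_j(t-1)>y>h_j(t)$.* Suppose there are. Since $h_j(z-1)\le y$, we have $t\le z-1$. On $[t,z]$, replace the value $y$ in all of $h_1,\dots,h_{k-1}$ by the next smaller element of $V$, which is at least $c$. If $h_{j'}(t)=y$, then $j'>j$ and so $h_{j'}(t-1)>y$. Hence no jump is created at the left end. The entry $h_{k-1}(z-1)$ decreases, which contradicts minimality.

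*Step 3: $h_{k-1}(a)\le y$.* Replace each $h_j$, $j<k$, by $\min(h_j,y)$ on $[a,z]$. By Step 1, only curves with $h_j(a)>y$ change. By Step 2, each of these has a jump inside $[a,z]$ from a value above $y$ to exactly $y$. That jump disappears, and at most one appears at the left end. The new family is admissible, so by minimality nothing has changed.

Steps 1 and 3 show that $h_k=y$ on $[a,z-1]$. A downward jump inside a stretch is thus the first jump of $h_k$ in that stretch, which proves (4). ∎

**Proof of Lemma 2.4.** If there is no representative, then on $\Omega$ no level has $S_\beta\le S$, and the claims are trivial.

The levels assigned to $\gamma$ in step 1 are those in $[\gamma-\rho,\gamma+\rho]$ after the removal of earlier intervals of the same length, none of which contains $\gamma$. What remains is an interval containing $\gamma$. These intervals are disjoint, so $\beta\mapsto\gamma(\beta)$ is nondecreasing, also after step 2. By construction, $\hat S_{\gamma(\beta)}\le\hat S_\beta$. The representative curves are ordered outside $E$, and composition with the nondecreasing map $\pi$ does not add segments. This proves the first two claims.

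Consecutive representative curves are simultaneously constant on each of at most $2S$ intervals. If they cross on such an interval $I$, with values $y>y'$, then
$$|I|\eta\le D(I,y,\gamma_j)-D(I,y',\gamma_{j+1})\le2w(|I|).$$
Since $\log(en/\alpha)\le3n\lambda$, this gives $|I|\lesssim n\lambda/\eta^2$. Hence $|E|/n\lesssim(N-1)\lambda/\eta^2$.

On $\Omega$, every level with $S_\beta\le S$ is assigned in step 1. Lemma 2.1(b) then gives $d_\beta(g_{\gamma(\beta)})\lesssim\rho+\lambda^{1/2}$. Changing the curve on $E$ adds at most $|E|/n$. ∎

**Proof of Lemma 2.5.** Fix $k$ and write $p_i=F_i(f_k(i))$. Multiply the density of $F_i$ by $\beta_k/p_i$ to the left of $f_k(i)$, and by $(1-\beta_k)/(1-p_i)$ to the right. Let $P_k$ be the product of the resulting distributions. Its $\beta_k$-quantile curve is $f_k$.

Both factors are at least $1/2$, so the loss under $P_k$ satisfies $n\,d_{\beta_k}(h_k)\ge\frac12\sum_i\varepsilon_k(i)$. Thus (1) gives $P_k(A_k^c)\le\alpha$. By (3),
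$$\mathbb E_{P_k}\Big(\frac{dP_0}{dP_k}\Big)^2=\prod_i\Big(1+\frac{(p_i-\beta_k)^2}{\beta_k(1-\beta_k)}\Big)\le\exp\Big(6\eta^2\sum_i(R_k(i)-k)^2\Big)\le\alpha^{-1/4}.$$
The Cauchy–Schwarz inequality gives $P_0(A_k^c)\le\alpha^{1/2}\alpha^{-1/8}=\alpha^{3/8}$. ∎

**Proof of Theorem 1.1.** Take the estimator of Section 2.2, and let $\beta$ be in class $k$. By Lemmas 2.2(a) and 2.3, the estimator is non-crossing and $S(h_k)\le2\hat S_\beta-1$. The common refinement of the segments of $h_k$ and $g_k$ has at most $3\hat S_\beta$ intervals. By Lemma 2.2(b), it satisfies the hypothesis of Lemma 2.1(b) with $\beta'=\beta$. On $\Omega$ we have $\hat S_\beta\le S_\beta$ and $M\le4S_\beta$, and both bounds follow. ∎

**Proof of Theorem 1.2.** The upper bound for $s\ge S-1$ follows from Theorem 1.1.

*The parametric lower bound.* We show that $r_n(\mathcal B,S,s)\gtrsim\lambda^{1/2}$ for every $s$, whenever $\mathcal B$ contains a level $\beta\in[1/4,3/4]$. Compare i.i.d. samples from $N(0,1)$ and $N(\delta,1)$ with $\delta=\sqrt\lambda/2$. The second moment of the likelihood ratio is $e^{n\delta^2}=\alpha^{-1/4}$. As in the proof of Lemma 2.5, the two corresponding events in (1) fail under the first law with probabilities at most $\alpha$ and $\alpha^{3/8}$. Since $\alpha+\alpha^{3/8}<1$, the events intersect. Hence
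$$2r\ge\inf_y\big\{|\Phi(y)-\beta|+|\Phi(y-\delta)-\beta|\big\}\gtrsim\delta.$$

*The case $s\le S-2$.* Let $J=S-1$, $m=3S$, $\eta=c\lambda^{1/3}$, $\ell=\lfloor n\eta\rfloor$ and $\beta_k=1/4+k\eta$, where $c>0$ is a small constant depending on $S$. Split the indices into consecutive blocks $b=0,\dots,Jm$. The $S$ blocks whose number is divisible by $m$ are *long*, with length at least $n/(4S)$. The others are *short*, with length $\ell$. On block $b$ let
$$f_k=\text{the element of }\{b+1,\dots,b+m\}\text{ that is congruent to }k\text{ modulo }m.\tag{5}$$
Each $f_k$ has $S$ segments. On long blocks $R_k=k$, so $\sum_i(R_k(i)-k)^2\le Sm^3\ell$. For small $c$ and $n\ge n_0(S)$, the blocks exist, $m\eta\le1/8$, $\ell\ge n\eta/2$, and (3) holds.

Suppose that (1) holds with $r<\eta/(32S^2)$. By Lemma 2.5, $P_0(A_k)>1/3$ for each $k$. There is therefore an outcome at which $A_k$ holds for all $k$ in some set $\mathcal K$ of size $S$. Fix this outcome. In each block $b$ choose an index $x_b$ that minimizes $\sum_{k\in\mathcal K}\varepsilon_k(i)$. This minimum is at most $8S^2r<\eta/4$ on long blocks, and at most $4Sr/\eta<1/16$ on short blocks.

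On block $b$, the function $F_i$ has slope $\eta$ on $[b+1,b+m]$ and slope at least $1/4$ on the two adjacent unit intervals. Hence, for $k\in\mathcal K$,
$$|h_k(x_b)-(b+k)|<\tfrac14\quad\text{if }b\text{ is long},\qquad b+\tfrac34<h_k(x_b)<b+m+\tfrac14\quad\text{if }b\text{ is short}.\tag{6}$$
In particular, $h_k$ jumps in each of the $J$ windows $[x_{(j-1)m},x_{jm}]$. It has at most $S+s-1\le2J-1$ jumps in total, so in some window it jumps exactly once. Since $|\mathcal K|=J+1$, two indices $k<k'$ in $\mathcal K$ do so in the same window.

The windows differ only by a shift of values, so we may take this to be the first one. There $h_k$ takes two values, within $1/4$ of $k$ and $k+m$. Likewise $h_{k'}$ takes two values, within $1/4$ of $k'$ and $k'+m$. On the short block $b=k$, (6) excludes the first value of $h_k$ and the second value of $h_{k'}$. Thus
$$h_k(x_k)>k+m-\tfrac14>k'+\tfrac14>h_{k'}(x_k),$$
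and the curves cross. This contradiction shows that $r\ge\eta/(32S^2)$. ∎

**Proof of Theorem 1.3.** For the upper bound, apply Lemmas 2.1(a) and 2.4, noting that $N-1\le1/\eta$. The choice $\rho=\eta=\lambda^{1/4}$ gives an error of order $\lambda^{1/4}$. For finite $K$, the choice $\rho=0$, $\eta=1/K$ gives $\lambda^{1/2}+K^3\lambda$.

The lower bound $\lambda^{1/2}$ was shown in the preceding proof. Let $\eta$ be the smallest multiple of $1/K$ that is at least $\lambda^{1/4}$, with $\eta=\lambda^{1/4}$ if $K=\infty$. Then
$$\lambda/\eta^3\asymp\min\{K^3\lambda,\lambda^{1/4}\}\qquad\text{and}\qquad\lambda/\eta^3\le\eta.$$
It remains to show that (1) with $s=0$ implies $r\gtrsim\lambda/\eta^3$. If $\eta>1/16$, this follows from $r\gtrsim\lambda^{1/2}$. If $r\ge\eta/32$, it is immediate. So assume $\eta\le1/16$ and $r<\eta/32$.

Put
$$m=\Big\lfloor\frac1{8\eta}\Big\rfloor\ge2,\qquad\ell=\Big\lfloor\frac{n\lambda}{48\eta^2}\Big\rfloor\ge1,$$
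and choose $m$ levels of $\mathcal B_K\cap[1/4,3/4]$ with spacing $\eta$. Split the indices into consecutive blocks $b=0,\dots,m$. The inner blocks have length $\ell$ and the two outer blocks have length at least $n/4$. This is possible because $m\ell\le n\eta/384$. Define
$$f_k=2k\quad\text{on blocks }b<k,\qquad f_k=2k+3\quad\text{on blocks }b\ge k.$$
These curves are ordered on the outer blocks. On the inner block $b$, only $f_b$ and $f_{b+1}$ are interchanged. Hence $\sum_i(R_k(i)-k)^2\le2\ell$, and (3) holds. Since $m\le n^{1/4}$ and $\alpha\le1/n$, we have $m\alpha^{3/8}<1$. By Lemma 2.5 there is an outcome at which all $A_k$ hold. Fix it.

On the outer blocks, $F_i$ has slope at least $\eta/2$ on its support. Since $\sum_i\varepsilon_k(i)<n\eta/16$, each outer block contains an index with $\varepsilon_k(i)<\eta/4$, and there $|h_k(i)-f_k(i)|<1/2$. As $S(h_k)\le2$, the curve $h_k$ jumps exactly once, from a value below $2k+1/2$ to a value above $2k+5/2$. Let $t_k$ be the first index of its second segment.

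The second value of $h_k$ exceeds the first value of $h_{k+1}$. Non-crossing therefore forces $t_{k+1}\le t_k$ for every $k$, and hence $t_m\le t_1$. Every index $i$ thus satisfies $i<t_1$ or $i\ge t_m$, so that
$$h_1(i)<5/2\qquad\text{or}\qquad h_m(i)>2m+5/2.$$
On the inner blocks, $F_i$ is supported in $[3,2m+2]$. It follows that $\varepsilon_1(i)+\varepsilon_m(i)\ge1/4$ at each of the $(m-1)\ell$ inner indices. Therefore
$$4nr\ge(m-1)\ell/4\gtrsim n\lambda/\eta^3.\qquad∎$$
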